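# The Sobolev Threshold for Exact Representation by Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth the univariate maps of a finite network can be if the network is to represent multivariate functions exactly. For activations in $W^{s,p}$, the critical order is $s=1+1/p$. When $1/p<s<1+1/p$, finite networks compute precisely the Hölder functions. Every $r$-Hölder function of $d$ variables is computed by one fixed architecture with bounded activation norms and depth $O(\log(2d/r))$, and this order of depth is necessary. Kolmogorov-type representations therefore exist with almost two integrable derivatives, or almost $3/2$ square-integrable derivatives. In the other direction, an explicit entire function of two variables is computed by no finite network whose activations have second derivatives that are measures, or belong to $W^{s,p}$ with $s>1+1/p$. As an application, every ball of a vector-valued Sobolev reproducing kernel Hilbert space is contained in a fixed finite network of one-dimensional Brownian/Cameron–Martin balls.

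## 1 Introduction

Function-space analyses bound the complexity of a deep network through norms of its layers. To interpret such a bound, one must also know which functions the class contains. Building on Hashimoto et al. (2024), Mohammadigohari, Borsani and Di Fatta (2026) study two classes with Koopman operators. One lies in a multivariate Sobolev reproducing kernel Hilbert space (RKHS). The other is built from scalar maps and the one-dimensional Brownian RKHS. Their paper treats these as separate hypothesis spaces and lists the restriction to one dimension as a limitation.

If scalar maps may run in parallel and be mixed by arbitrary matrices, comparing the two spaces becomes a form of Hilbert's thirteenth problem. Kolmogorov (1957) expressed every continuous function through continuous univariate functions and addition, but his theorem controls no Sobolev norm. This leaves two questions. Can a finite network of univariate RKHS maps reproduce a multivariate Sobolev space exactly? If so, how smooth can those maps be?

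*Below the critical order.* The first question has a positive answer, and the activations can have more than one derivative. We store each scale of the target at a very small amplitude, where it costs little in Sobolev norm. Later layers restore the amplitude. They need to be steep only on a very thin set, which is possible when $s<1+1/p$.

*Beyond the critical order.* Smooth networks satisfy algebraic differential equations, obtained by differentiating many times. We show that a smooth output satisfies the same equations when the activations are merely convex or continuously differentiable.

**Contributions.**

- **Exact representation.** For $1/p<s<1+1/p$, finite $W^{s,p}$ networks compute exactly the Hölder functions, with uniform norm bounds and optimal order of depth (Theorem 1 and Proposition 2).
- **A Sobolev form of Bary's theorem.** Every univariate Hölder function is a sum of boundedly many compositions of functions with almost two integrable derivatives (Theorem 2). This is the main new construction.
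- **A matching obstruction.** With two derivatives in the sense of measures, representation fails even for an entire function (Theorem 3).
- **Sobolev and Brownian classes.** Multivariate Sobolev balls lie in finite Brownian networks. Such networks consequently admit no general Rademacher bound of order $n^{-1/2}$ (Corollary 2).

## 2 Related Work

**Superposition theorems.** The inner functions in Kolmogorov's theorem can be Hölder (Lorentz, 1966) or Lipschitz (Fridman, 1967), while the outer functions remain only continuous. Schmidt-Hieber (2021) transfers Hölder regularity to the outer function by using a discontinuous inner function. Lai and Shen (2021) and Li, Yang and Zhang (2026) restrict attention to targets for which regular components exist.

**Compositions of univariate functions.** The closest predecessor of Theorem 2 is due to Bary (1930). Every continuous function on an interval is a sum of three compositions of two absolutely continuous functions. Together with Kolmogorov's theorem, this gives activations in $W^{1,1}$. Representing a function on a perfect set and then repairing the gaps is a classical idea of that theory. We make it quantitative enough to gain almost a full further derivative.

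**Obstructions.** Vitushkin (1954) and Kolmogorov and Tikhomirov (1959) obtain obstructions for targets of finite smoothness. Proposition 2 uses the entropy form of their argument. Hilbert's counting of derivatives applies to analytic targets, but needs components whose smoothness grows with the network size (Ostrowski, 1920; Filom, Kording and Farhoodi, 2020). Vitushkin and Henkin (1967) treat linear superpositions with $C^1$ inner functions fixed in advance; see Vitushkin (2004) for a survey. In Theorem 3, all components may depend on the target and may have dense sets of corners. Its proof borrows averaging along level curves from Vitushkin and Henkin and from Járai (2005), and uses the algebraic idea of a field of definition.

**Learned activations.** Univariate maps are learned in Kolmogorov–Arnold networks (Liu et al., 2024) and in Brownian kernel ladders (Mohammadigohari, Di Fatta, Nicosia and Pardalos, 2026). Deep splines (Unser, 2019) penalize the total variation of the derivative. The Brownian penalty and the deep-spline penalty lie on opposite sides of our threshold.

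## 3 Preliminaries

### 3.1 Notation and function spaces

For $0<r\le1$, the norm of $C^{0,r}$ is
$$\|f\|_{C^{0,r}}=\max\Big\{\|f\|_\infty,\ \sup_{x\ne x'}\frac{|f(x)-f(x')|}{\|x-x'\|_\infty^r}\Big\}.$$
A function is *Hölder* if this is finite for some $r$. Lebesgue measure is written $|E|$.

Throughout, $1\le p<\infty$ and $s>1/p$. We write $W^{s,p}$ for the Sobolev–Slobodeckij space and put $\nu=s-1/p$. On a bounded interval, $W^{s,p}$ embeds in $C^{0,\nu}$ if $\nu<1$, and in $C^1$ if $\nu>1$. The Brownian RKHS on $[-R,R]$ consists of the functions in $W^{1,2}$ that vanish at zero, with norm $\|\sigma'\|_{L^2}$.

For $0<\gamma<1$ and $v\in L^1(\mathbb R)$, define
$$N_\gamma(v)=\|v\|_{L^1}+\sup_{h>0}h^{-\gamma}\|v(\cdot+h)-v\|_{L^1}.$$
An absolutely continuous function $\sigma$ on a compact interval is extended by constants, so $\sigma'$ is extended by zero. The standard embedding $B^{1+\gamma}_{1,\infty}\subset W^{s,p}$ for $\nu<\gamma$ (Triebel, 1983) gives
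$$\|\sigma-\sigma(0)\|_{W^{s,p}(-R,R)}\le C_{R,s,p,\gamma}\,N_\gamma(\sigma'). \tag{1}$$

### 3.2 Networks

A network of depth $L$ on $[0,1]^d$ is given by
$$\mathbf y_0=x,\qquad \mathbf y_l=\boldsymbol\sigma_l(\mathbf W_l\mathbf y_{l-1}+\mathbf b_l)\quad(1\le l\le L),\qquad f=\mathbf W_{L+1}\mathbf y_L+\mathbf b_{L+1}.$$
Here $\boldsymbol\sigma_l$ applies a separate univariate *activation* to each coordinate. The matrices may have any shape and rank. The width is the largest hidden dimension. A *$W^{s,p}$ network* has activations in $W^{s,p}_{\rm loc}(\mathbb R)$.

The class $\mathcal F^{s,p}(L,w,R,B)$ consists of the functions computed by networks of depth at most $L$ and width at most $w$ such that:

- all weights, biases and arguments of activations lie in $[-R,R]$;
- every activation is an increasing homeomorphism of $\mathbb R$ fixing zero, with $W^{s,p}(-R,R)$ norm at most $B$.

## 4 Exact Representation below the Critical Order

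### 4.1 The representation theorem

**Theorem 1 (Sobolev superposition).** *Let $1/p<s<1+1/p$, $d\ge1$ and $0<r\le1$. There are*
$$L\le C_{s,p}\log(2d/r),\qquad w\le C_{s,p}12^d,$$
*and finite $R,B$ depending only on $d,r,s,p$, such that*
$$\{f:\|f\|_{C^{0,r}([0,1]^d)}\le1\}\subset\mathcal F^{s,p}(L,w,R,B).$$
*Consequently, a function on $[0,1]^d$ is computed by a finite $W^{s,p}$ network if and only if it is Hölder.*

### 4.2 The two reductions

The first step reduces the problem to univariate Hölder functions.

**Proposition 1 (Reduction to one variable).** *For each $d$ there are signs $\pm$ and functions $\psi_{ia}\in C^{0,3/4}([0,1])$ with the following property. If $0<r\le1/2$ and $\|f\|_{C^{0,r}([0,1]^d)}\le1$, then*
$$f(x)=\sum_{i=1}^{12^d}\pm\, g\Big(\sum_{a=1}^d\psi_{ia}(x_a)\Big)$$
*for some $g$ with $\|g\|_{C^{0,\beta}(\mathbb R)}\le C_{d,r}$, where $\beta=r/(8d+8)^2$.*

The function $g$ need not be differentiable anywhere. The second step removes this roughness.

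**Theorem 2 (Sobolev form of Bary's theorem).** *Let $0<\gamma<1$ and $0<\beta\le1$. There are $q\le C_\gamma$ and $K\le C_\gamma\log(2/\beta)$ such that every $u$ with $\|u\|_{C^{0,\beta}([0,1])}\le1$ and $u(0)=u(1)=0$ is a sum of $2q$ compositions*
$$G_1\circ\cdots\circ G_K\circ\phi .$$
*In each summand, $\phi$ is absolutely continuous on $[0,1]$, the $G_k$ are absolutely continuous on $[-4,4]$, all intermediate values lie in $[-4,4]$, and*
$$N_\gamma(\phi')\le C_{\beta,\gamma},\qquad N_\gamma(G_k')\le C_{\beta,\gamma}.$$

### 4.3 Necessity of depth

**Proposition 2 (Depth lower bound).** *Let $0<\nu<1$. If every function in $C^{0,r}([0,1]^d)$ is computed by a $W^{s,p}$ network of depth at most $L$ and any finite width, then*
$$L\ge\frac{\log(d/r)}{\log(1/\nu)}.$$

For $d\ge2$, the minimal depth is thus $\Theta_{s,p}(\log(d/r))$.

## 5 Rigidity beyond the Critical Order

A function is *strictly differentiable* at $x$ if, after subtraction of a linear function, its Lipschitz constant on $B(x,\rho)$ tends to zero with $\rho$. Call a function *regular* if it is locally Lipschitz and strictly differentiable almost everywhere.

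Every $C^1$ function is regular. So is every univariate function whose second derivative is a Radon measure, because its derivative is continuous outside a countable set. This includes convex functions and the activations of deep splines.

**Theorem 3 (Differential obstruction).** *For each $N\ge1$ there is a nonzero polynomial $\mathcal R_N$ with integer coefficients with the following property. Let $\Omega\subset\mathbb R^2$ be open, and let $f\in C^{3N}(\Omega)$ be computed by a network with $N$ neurons and regular activations. Then*
$$\mathcal R_N\big((\partial^\alpha f)_{1\le|\alpha|\le3N}\big)=0\quad\text{on }\Omega.$$
*In particular, if the $\pi_{ab}$ are distinct primes, the entire function*
$$f_*(x_1,x_2)=\sum_{a,b\ge0}e^{-\sqrt{\pi_{ab}}}\,\frac{x_1^ax_2^b}{a!\,b!}$$
*is not computed on any nonempty open set by a finite network with regular activations.*

**Corollary 1 (The threshold).** *Let $d\ge2$. Finite $W^{s,p}$ networks compute every Hölder function on $[0,1]^d$ if and only if $s<1+1/p$. If $s>1+1/p$, or if $(s,p)=(2,1)$, they fail to compute some entire function.*

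For $p=1$ the dichotomy is complete. Every order $1<s<2$ gives all Hölder functions, and every order $s\ge2$ misses an entire function.

## 6 Consequences for Sobolev and Brownian Classes

Let $H^\tau_{\mathbf M}(\mathbb R^d,\mathbb R^m)$ be the vector-valued Sobolev RKHS of order $\tau>d/2$ with task matrix $\mathbf M\succ0$. Its norm is $\|\mathbf M^{-1/2}f\|_{H^\tau}$. A *Brownian network class* is a class $\mathcal F^{1,2}(L,w,R,B)$.

**Corollary 2 (Containment and complexity).**

1. *Every ball of $H^\tau_{\mathbf M}(\mathbb R^d,\mathbb R^m)$, restricted to $[0,1]^d$, lies in a Brownian network class with $m$ outputs. The depth depends only on $d$ and $\tau$.*
2. *For every $d$, some scalar Brownian network class $\mathcal F$ of depth $O(\log 2d)$ has the following property. For each $n=k^d$ there is a sample on which, with independent uniform signs $\epsilon_i$,*
$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_if(x_i)\ge\tfrac12n^{-1/d}.$$

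The Sobolev classes of Mohammadigohari, Borsani and Di Fatta (2026) lie in balls of $H^\tau_{\mathbf M}$, so part 1 applies to them. Part 2, with $d\ge3$, shows that their $n^{-1/2}$ Brownian rate cannot extend to wide networks whose activations are learned under Brownian norm constraints.

**Remark 1 (Multivariate kernel layers).** Restriction to a line maps $H^s(\mathbb R^k)$ onto $H^{s-(k-1)/2}(\mathbb R)$ for $s>k/2$. Hence, for any fixed $k$ and $k/2<s<k/2+1$, affine maps and finitely many functions in $H^s(\mathbb R^k)$ represent any Hölder function of any number of variables.

## 7 Limitations

On the critical line $s=1+1/p$ with $p>1$, some Hölder functions are not representable, but we do not know whether all analytic functions are. The width in Theorem 1 is exponential in $d$, and the depth bounds match only up to a constant factor. The norm bounds are uniform but may be large, and we give no training algorithm. Theorem 3 does not address components of two or more variables.

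## 8 Conclusion

Exact representation by univariate maps is compatible with Sobolev regularity up to the order $1+1/p$. Below that order, the set of representable functions does not depend on $s$ or $p$. Above it, networks obey algebraic differential equations. The Brownian RKHS lies below the threshold, so finite networks of one-dimensional Brownian maps contain the multivariate Sobolev classes.

## Appendix A. Proof of the Reduction to One Variable

Write $\Delta_ug=g(\cdot+u)-g$. If $g$ is $h$-periodic, then $\Delta_u\Delta_vg=0$ whenever $(u,v)$ lies on the grid
$$Z_h=\{(u,v):u\in h\mathbb Z\text{ or }v\in h\mathbb Z\}.$$
We construct plane curves that, at every scale, leave this grid only to read one entry of a periodic table.

Put $\varrho=8(d+1)$. Choose an integer $N_1\ge2$, and set $N_{k+1}=N_k^\varrho$ and $h_k=1/N_k$. In this appendix, constants $C$ depend only on $d$, and not on $N_1$. At level $k$, abbreviate
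$$h=h_k,\qquad N=N_k,\qquad b=N+2,\qquad \omega_i(x)=\max\{0,1-|x/h-i|\}.$$
For $1\le a\le d$, let $\xi_a(i)=(i+1)b^{-a}$ if $0\le i\le N$, and $\xi_a(i)=0$ otherwise.

*The inner functions.* Fix $a$ and $j\in\{0,1,2\}$. Starting from $c_0=0$, define curves $c_k=c_k^{a,j}:\mathbb R\to\mathbb R^2$ as follows. For each $i\equiv j\pmod3$, let $m_i\in h\mathbb Z^2$ be a point nearest to $c_{k-1}(ih)$, and put
$$c_k(x)=m_i+h\Big(\xi_a(i),\ \frac{\omega_i(x)}{2d\,b^d}\Big),\qquad (i-1)h\le x\le(i+1)h .$$
Both ends of this arc lie on $Z_h$. On $[(i+1)h,(i+2)h]$, join consecutive arcs by a shortest path in $Z_h$, traversed at constant speed.

The $\ell^1$ Lipschitz constants satisfy $\operatorname{Lip}c_k\le3\operatorname{Lip}c_{k-1}+4$. Hence $\operatorname{Lip}c_k\le2\cdot3^k$ and $\|c_k-c_{k-1}\|_\infty\le C3^kh_k$. Since $3^k\le Ch_k^{-1/4}$, the curves converge to a limit $c$ with
$$\|c-c_k\|_\infty\le Ch_{k+1}^{3/4}\quad(k\ge0),\qquad |c(x)-c(x')|\le C|x-x'|^{3/4}. \tag{2}$$
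For the second bound, compare $c$ with $c_k$ when $h_{k+1}<|x-x'|\le h_k$, and with $c_0$ when $|x-x'|>h_1$.

Define
$$\mathcal Tg(x)=\sum_{j\in\{0,1,2\}^d}\big(\Delta_{u_1}\Delta_{v_1}\cdots\Delta_{u_d}\Delta_{v_d}\,g\big)(0),\qquad (u_a,v_a)=c^{a,j_a}(x_a).$$
Expanding the differences gives $12^d$ terms of the form in Proposition 1. Define $\mathcal T_k$ in the same way, with $c_k$ in place of $c$.

*One table.* Fix a Lipschitz function $\chi$ on $[0,1]$ with $\chi(y)=(2dy)^d/d!$ on $[0,\frac12]$ and $\chi(1)=0$. Let $e\in C([0,1]^d)$. For $i\in\{0,\ldots,N\}^d$, put $z_i=\sum_a\xi_a(i_a)$ and define
$$g\big(h(z_i+b^{-d}y)\big)=e(hi)\chi(y),\qquad0\le y\le1.$$
Set $g=0$ on the rest of $[0,h]$ and extend $h$-periodically. Then
$$\|g\|_\infty\le C\|e\|_\infty,\qquad \operatorname{Lip}g\le C\|e\|_\infty h^{-d-1}. \tag{3}$$

Let $x\in[0,1]^d$. A summand of $\mathcal T_kg(x)$ vanishes unless, for each $a$, some $i_a\equiv j_a$ has $\omega_{i_a}(x_a)>0$. In that case $i_a$ is unique and $0\le i_a\le N$.

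Expand the differences $\Delta_{u_a}$ in such a summand. A sum of $\xi_a(i_a)$ over a proper subset of coordinates has a zero among its first $d$ digits in base $b$, so $g$ vanishes on the corresponding interval. Only $z_i$ contributes. The $d$-fold difference of $y^d/d!$ is the product of the increments, and therefore
$$\mathcal T_kg(x)=\sum_ie(hi)\prod_{a=1}^d\omega_{i_a}(x_a). \tag{4}$$
This is a convex combination of values of $e$ within distance $h$ of $x$.

*Iteration.* Let $e_0=f$. Let $g_k$ be the level-$k$ table of $e_{k-1}$, and put $e_k=e_{k-1}-\mathcal Tg_k$. Suppose that $\|e_l\|_\infty\le2$ for $l<k$. By (3),
$$\sum_{l<k}\operatorname{Lip}g_l\le Ch_k^{-1/8},\qquad \operatorname{Lip}g_k\le Ch_{k+1}^{-1/8}.$$
By (2), the function $e_{k-1}=f-\mathcal T\sum_{l<k}g_l$ varies by at most $h_k^r+Ch_k^{5/8}$ over distance $h_k$. Also $\|\mathcal Tg_k-\mathcal T_kg_k\|_\infty\le Ch_{k+1}^{5/8}$. Hence (4) gives
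$$\|e_k\|_\infty\le h_k^r+Ch_k^{5/8}\le2h_k^r,$$
provided $N_1$ is large in terms of $d$. This closes the induction.

With $\beta=r/\varrho^2$, interpolation between the two bounds in (3) gives, for $k\ge2$,
$$\|g_k\|_{C^{0,\beta}}\le Ch_k^{r/\varrho-(d+1)\beta}=Ch_k^{7r/(8\varrho)}.$$
Thus $g=\sum_kg_k$ converges in $C^{0,\beta}$, has norm at most $C_{d,r}$, and satisfies $\mathcal Tg=f$. ∎

## Appendix B. Proof of the Sobolev Form of Bary's Theorem

Set
$$\varepsilon=\frac{1-\gamma}2,\qquad \kappa=\frac{1-\varepsilon}\gamma>1.$$
We use the following estimate twice. If $\bar v$ is a compactly supported step function with at most $n$ jumps, then
$$\|v(\cdot+h)-v\|_{L^1}\le2\|v-\bar v\|_{L^1}+2nh\|\bar v\|_\infty. \tag{5}$$
To bound $N_\gamma(v)$, it suffices to bound $\|v\|_{L^1}$ and treat $h\le1$.

### B.1 Amplification on a thin family of intervals

Let $\mathcal J$ be a countable family of nondegenerate closed intervals with $\sum_{J\in\mathcal J}|J|^\varepsilon\le S$. Put
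$$\lambda(y)=\inf\big(\{1\}\cup\{|J|:y\in J\in\mathcal J\}\big).$$
For $0<t\le1$, define $\lambda_t$ in the same way using only intervals with $|J|\ge t$. Then $\lambda_t\ge\max\{t,\lambda\}$, and
$$\lambda_t\text{ has at most }2St^{-\varepsilon}\text{ jumps},\qquad\lambda_t=\lambda\text{ on }\{\lambda\ge t\},\qquad|\{\lambda<t\}|\le St^{1-\varepsilon}. \tag{6}$$
In particular, $\lambda>0$ almost everywhere. The functions
$$\Gamma_k(y)=\int_0^y\lambda^{\kappa^k-1},\qquad k\ge0,$$
are increasing $1$-Lipschitz homeomorphisms of $\mathbb R$, and $\Gamma_0$ is the identity.

**Lemma B.1 (Amplifiers).** *The maps $G_k=\Gamma_{k-1}\circ\Gamma_k^{-1}$ satisfy $G_1\circ\cdots\circ G_K=\Gamma_K^{-1}$. Their restrictions to $[-4,4]$ are absolutely continuous, with $N_\gamma(G_k')\le C(1+S)$.*

*Proof.* The first identity telescopes. The substitution $z=\Gamma_k(y)$ shows that $G_k$ is the integral of
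$$v=\lambda^{\kappa^{k-1}-\kappa^k}\circ\Gamma_k^{-1}.$$
Restrict $v$ to $[-4,4]$, and obtain $\bar v$ by replacing $\lambda$ with $\lambda_t$. By (6), $\bar v$ has at most $C(1+S)t^{-\varepsilon}$ jumps and height at most $t^{\kappa^{k-1}-\kappa^k}$. The same substitution gives
$$\|v-\bar v\|_{L^1}\le\int_{\{\lambda<t\}}\lambda^{\kappa^{k-1}-1}\le St^{\kappa^{k-1}-\varepsilon}.$$
Taking $t=1$ bounds $\|v\|_{L^1}$. For $h\le1$, choose $t$ with $h=t^{\kappa^k}$. The right side of (5) is then at most $C(1+S)t^{\kappa^{k-1}-\varepsilon}$. This suffices because
$$\kappa^{k-1}-\varepsilon\ge(1-\varepsilon)\kappa^{k-1}=\gamma\kappa^k.\qquad∎$$

### B.2 Splitting the digits of a Hölder function

Set
$$A=\frac4{\beta\varepsilon},\qquad\mu=\lceil1/\beta\rceil,\qquad q=\lceil3/\varepsilon\rceil.$$
Construct a Cantor set $P\subset[0,1]$ as follows. At step $n\ge1$, remove an open *gap* of length $2^{-An}$ from the middle of each of the $2^{n-1}$ remaining intervals. The closed intervals left after step $n$ are the *$n$-cells*; each has length at most $2^{-n}$. We have
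$$\sum_{I\text{ gap}}|I|^{\beta\varepsilon/2}=\sum_{n\ge1}2^{n-1}4^{-n}=\tfrac12. \tag{7}$$
In particular, $|P|\ge\frac12$. The function
$$\theta(x)=|P\cap[0,x]|/|P|$$
is $2$-Lipschitz and constant on every gap. For an interval $I$, let $\theta_I$ denote $\theta$ transported to $I$ by the increasing affine map.

**Lemma B.2 (Digit splitting).** *There is a countable family $\mathcal J_0$ of closed intervals, with $\sum_{J\in\mathcal J_0}|J|^\varepsilon\le C_\gamma$, that has the following property. Let $u$ have $\beta$-Hölder constant at most $\alpha$ on $[0,1]$, with $u(0)=u(1)=0$. Then there are continuous functions $U_1,\ldots,U_q$, vanishing at $0$ and $1$ and bounded by $3\alpha$, such that:*

1. *$\sum_iU_i=u$ on $P$.*
2. *On each gap $I=(a,b)$, we have $U_i=U_i(a)+(U_i(b)-U_i(a))\theta_I$.*
3. *On each $k\mu$-cell, the values of $U_i$ lie in $\alpha J$ for some $J\in\mathcal J_0$ with $|J|=6\cdot2^{-k}$.*

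*Proof.* The oscillation of $u$ on a $k\mu$-cell is at most $\alpha2^{-k}$. On each such cell, choose a constant $u_k\in\alpha2^{-k}\mathbb Z$ with $|u_k-u|\le\alpha2^{-k}$ throughout the cell. Choose zero on the cells containing $0$ or $1$.

Then $u_0=0$, and on $P$ we have $u_k-u_{k-1}=\alpha2^{-k}\delta_k$ with integers $|\delta_k|\le3$. Define on $P$
$$U_i=\alpha\sum_{k\ge1,\ k\equiv i\ (\mathrm{mod}\ q)}\delta_k2^{-k},$$
and extend by property 2. Property 1 holds by telescoping.

Let $\mathcal J_0$ consist of all intervals of radius $3\cdot2^{-k}$ centered at a sum $\sum_{1\le l\le k,\ l\equiv i}\delta_l2^{-l}$, where $k\ge0$, $1\le i\le q$ and $\delta_l\in\{-3,\ldots,3\}$. The first $k$ digits are constant on a $k\mu$-cell. This gives property 3, which in turn implies continuity.

For each $k$ there are at most $q\,7^{k/q+1}$ intervals. Since $7^{1/q}<2^\varepsilon$, the required sum converges. ∎

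### B.3 Proof of Theorem 2

Constants in this proof depend only on $\beta$ and $\gamma$.

*Repairing the gaps.* Form a tree $\mathcal I$ of intervals with root $[0,1]$. The children of $I$ are the images of the gaps under the increasing affine map from $[0,1]$ onto the closure of $I$. Put $\alpha_I=|I|^{\beta/2}$. In generation $n$ we have $\alpha_I\le4^{-n}$, and (7) gives
$$\sum_{I\in\mathcal I}|I|\le\sum_{I\in\mathcal I}\alpha_I^\varepsilon=2. \tag{8}$$

We attach to each $I$ a function $u_I$ that vanishes at the endpoints of $I$ and has, after rescaling $I$ to $[0,1]$, Hölder constant at most $\alpha_I$. At the root, take $u$.

Given $u_I$, apply Lemma B.2 with $\alpha=\alpha_I$. This gives functions $U_i^I$, which we extend by zero outside $I$. The remainder $u_I-\sum_iU_i^I$ vanishes off the children of $I$. On a child $I'=(a,b)$, it equals
$$u_{I'}:=u_I-u_I(a)-(u_I(b)-u_I(a))\theta_{I'}.$$
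Its rescaled Hölder constant is at most $3\alpha_I(|I'|/|I|)^\beta\le\alpha_{I'}$, because $(|I'|/|I|)^{\beta/2}\le\frac14$. So the construction continues. The remainders tend to zero uniformly, and hence
$$u=\sum_{i=1}^q\sum_{e=0}^1H_{i,e},\qquad H_{i,e}=\sum_{\operatorname{gen}(I)\equiv e\ (\mathrm{mod}\ 2)}U_i^I,\qquad|H_{i,e}|\le4.$$

*The role of parity.* Fix $i$ and $e$, and write $H=H_{i,e}$ and $U^I=U_i^I$. From now on, $I$ ranges over generations of parity $e$.

By property 2, $U^I$ is constant on each grandchild of $I$, since $\theta$ is constant on gaps. Therefore the terms of $H$ from generations earlier than that of $I$ sum to a constant $y_I$ on $I$. Define
$$\mathcal J=\{y_I+\alpha_IJ:\ I\text{ of parity }e,\ J\in\mathcal J_0\}.$$
By (8), $\sum_{J\in\mathcal J}|J|^\varepsilon\le C$.

Apply Section B.1 to this family. Let $K$ be the least integer with
$$D:=\kappa^K-1\ge2A\mu.$$
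Then $K\le C_\gamma\log(2/\beta)$. Put $\phi=\Gamma_K\circ H$. By Lemma B.1,
$$H=G_1\circ\cdots\circ G_K\circ\phi,$$
and the intermediate values $\Gamma_k\circ H$ lie in $[-4,4]$. It remains to estimate $\phi$. Telescoping over generations gives
$$\phi=\sum_I\Phi_I,\qquad\Phi_I=\Gamma_K(y_I+U^I)-\Gamma_K(y_I). \tag{9}$$

*The cost of one gap.* Let $I'$ be a child of $I$ created at step $n$, and let $w=|I'|=|I|2^{-An}$. Put $v_{I'}=\Phi_I'\mathbf 1_{I'}$.

On $I'$ we have $y_I+U^I=y+\delta\,\theta_{I'}$ for constants $y$ and $\delta$. Apply property 3 with $k=\lfloor(n-1)/\mu\rfloor\ge n/\mu-1$. The range of this function lies in an interval of $\mathcal J$ of length
$$\ell\le12\,\alpha_I2^{-n/\mu}\le12\,w^{1/(A\mu)}. \tag{10}$$
The last step uses $1/(A\mu)\le\beta/2$. Thus $|\delta|\le\ell\le12$, and $\lambda\le\ell$ on this range.

After rescaling $I'$ to $[0,1]$, the derivative is
$$v=\frac{\delta}{|P|}\,\lambda(y+\delta\theta)^D\,\mathbf 1_P.$$
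Let $P_t$ be $[0,1]$ with only the gaps of length at least $t$ removed, and put
$$\bar v=\frac{\delta}{|P|}\,\min\{\ell,\lambda_t(y+\delta\theta)\}^D\,\mathbf 1_{P_t}.$$
By (7), at most $t^{-\varepsilon}$ gaps are removed, and $|P_t\setminus P|\le t^{1-\varepsilon}$. Since $\theta$ is monotone, (6) shows that $\bar v$ has at most $Ct^{-\varepsilon}$ jumps. Its height is at most $C\ell^D$.

On $P$, substitute $z=y+\delta\theta(x)$. On $P_t\setminus P$, use the height bound. This gives
$$\|v-\bar v\|_{L^1}\le\ell^D|\{\lambda<t\}|+C\ell^D|P_t\setminus P|\le C\ell^Dt^{1-\varepsilon}.$$
Taking $t=h$ in (5), and using $1-\varepsilon\ge\gamma$, we obtain $N_\gamma(v)\le C\ell^D$. Undoing the rescaling and using (10),
$$N_\gamma(v_{I'})\le Cw^{-\gamma}\ell^D\le Cw^{2-\gamma}\le C|I'|. \tag{11}$$

*Summation.* By property 3, the oscillations of $\Phi_I$ on the $2^{k\mu}$ cells of level $k\mu$ in $I$ sum to at most
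$$2^{k\mu}(6\cdot2^{-k})^{D+1}.$$
This tends to zero as $k\to\infty$, because $D\ge\mu$. Hence all increments of $\Phi_I$ come from the children of $I$:
$$\Phi_I(x)=\sum_{I'\text{ child of }I}\int_0^xv_{I'}.$$
By (8), (9) and (11), $\phi$ is absolutely continuous and $N_\gamma(\phi')\le C\sum_{I'}|I'|\le C$. ∎

## Appendix C. Proof of the Differential Obstruction

Let $U\subset\mathbb R^2$ be a nonempty open set. Let $t_1,\ldots,t_J$ be Lipschitz functions on $U$ whose gradients are almost everywhere nonzero and pairwise linearly independent.

We use three standard facts about Lipschitz functions (Evans and Gariepy, 1992):

- Two of them have equal gradients almost everywhere on the set where they agree.
- The gradient of a real-valued one vanishes almost everywhere on the preimage of a null set.
- Each agrees with a $C^1$ function outside a set of arbitrarily small measure.

### C.1 Regularity of nondegenerate relations

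**Lemma C.1 (Averaging).** *Let $\tau\in C^1(\mathbb R^2)$ have bounded gradient and $|\partial_\zeta\tau(t,\zeta)|\ge c>0$. Let $X$ be a compact interval and let $\mathcal W\subset L^1(\mathbb R)$ be compact. For $w\in\mathcal W$ and $t,t'\in X$, put*
$$Tv=\int w(\zeta)\big[v(\tau(t',\zeta))-v(\tau(t,\zeta))\big]\,d\zeta.$$
*For every $\varepsilon>0$ there are $h_\varepsilon,C_\varepsilon>0$ such that, whenever $|t-t'|\le h_\varepsilon$,*
$$|Tv|\le\varepsilon\|v\|_\infty\qquad\text{and}\qquad|Tv|\le|t-t'|\big(\varepsilon\operatorname{Lip}v+C_\varepsilon\|v\|_\infty\big),$$
*for bounded Borel and bounded Lipschitz $v$, respectively.*

*Proof.* Let $\Pi_tw$ be the density of the image of $w\,d\zeta$ under $\tau(t,\cdot)$. The maps $\Pi_t$ are isometries of $L^1$. They are strongly continuous in $t$: this follows from the change-of-variables formula for $w\in C_c$, and then by density. Compactness gives the first bound.

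For Lipschitz $v$,
$$Tv=\int_t^{t'}\!\!\int\Pi_\rho\big(w\,\partial_t\tau(\rho,\cdot)\big)(z)\,v'(z)\,dz\,d\rho.$$
The densities here form a compact subset of $L^1$, which has a finite $\varepsilon$-net in $C_c^\infty$. Replace each density by a nearby element of the net and integrate by parts. ∎

**Lemma C.2 (Regularity).** *Let $F$ be a vector of Lipschitz functions on $\mathbb R^2$, and let $u_j:\mathbb R\to\mathbb R^{n_j}$ be Borel. Let $Q$ be a polynomial map with*
$$Q(F,u_1\circ t_1,\ldots,u_J\circ t_J)=0$$
*on a set $E\subset U$ of positive measure. Let $A_j(x)$ be the Jacobian of $Q$ in the block $u_j$, evaluated at these arguments. Suppose that, for every $j$ and every Borel unit-vector function $c$, we have $A_j\,(c\circ t_j)\ne0$ almost everywhere on $E$. Then there is $E'\subset E$ of positive measure such that each $u_j$ is Lipschitz on $t_j(E')$.*

*Proof.* *Preparation.* Shrink $E$ so that the $t_j$ agree on it with $C^1$ functions, and localize near a density point where the gradients are pairwise independent. Changing the $t_j$ off $E$, we may assume that they are $C^1$ on $\mathbb R^2$, with gradients uniformly close to their values at that point.

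Completing $t_j$ by a linear coordinate gives a bi-Lipschitz $C^1$ diffeomorphism $\Psi_j$ with $t_j(\Psi_j(t,\zeta))=t$. For $l\ne j$, the map $t_l\circ\Psi_j$ satisfies the hypotheses of Lemma C.1. By the theorems of Lusin and Tietze, we may also assume that $E$ is compact and that the $u_j$ are continuous and bounded by some $M$.

Put $E_j(t)=\{\zeta:\Psi_j(t,\zeta)\in E\}$. Call $t$ *bad* if, for some unit vector $c$, we have $A_j(\Psi_j(t,\zeta))c=0$ on a subset of $E_j(t)$ of positive measure. The pairs $(t,c)$ for which this measure is at least $1/k$ form a compact set. That set has a Borel selection $t\mapsto c(t)$, given by the lexicographic minimum. The hypothesis and Fubini's theorem then show that the bad set is null.

By Lusin's theorem, choose compact sets $C_j^0$ without bad points on which $t\mapsto\mathbf 1_{E_j(t)}\in L^1$ is continuous. Choose them so that $E^0=E\cap\bigcap_jt_j^{-1}(C_j^0)$ has positive measure.

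*Removing short level sets.* Given compact sets $C_j^k\subset C_j^0$, put $E^k=E\cap\bigcap_jt_j^{-1}(C_j^k)$, and let $S_j^k(t)$ be its section in the coordinates $\Psi_j$.

The indicator of $S_j^k(t)$ is $L^1$-continuous in $t\in C_j^k$. Indeed, for $l\ne j$, the function $\mathbf 1_{C_l^k}(t_l(\Psi_j(t,\cdot)))$ is continuous in $t$ with values in $L^1_{\rm loc}$, as one sees by approximating the indicator by continuous functions. Therefore the sets
$$C_j^{k+1}=\{t\in C_j^k:|S_j^k(t)|\ge\delta\}$$
are compact. Fubini's theorem gives
$$|E^k\setminus E^{k+1}|\le C\delta\sum_j|C_j^k\setminus C_j^{k+1}|.$$
The total loss is at most $C\delta\sum_j|C_j^0|$. For small $\delta>0$, the set $E'=\bigcap_kE^k$ thus has positive measure. For $t\in C_j:=\bigcap_kC_j^k$, its sections $S_j(t)$ have measure at least $\delta$. They are $L^1$-continuous in $t$ by the same argument as before.

*An integral identity.* Take $t,t'\in C_j$ and $\zeta\in S_j(t)\cap S_j(t')$. Put $x=\Psi_j(t,\zeta)$ and $x'=\Psi_j(t',\zeta)$. Subtracting the equations at $x$ and $x'$ gives
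$$B_0\,[F(x')-F(x)]+\sum_lB_l\,[u_l(t_l(x'))-u_l(t_l(x))]=0.$$
Here the $B_l$ are the Jacobians of $Q$ averaged over the segment between the two arguments. They are continuous in $(x,x')$, and $B_j(x,x)=A_j(x)$.

Multiply by $B_j^\top$ and integrate over $S_j(t)\cap S_j(t')$. The matrix $\int B_j^\top B_j$ is continuous on $C_j^2$. It is positive definite on the diagonal, since no point is bad. It therefore has a continuous inverse for $|t-t'|\le h_0$, with some $h_0>0$.

It follows that each component of $u_j(t')-u_j(t)$ equals $O(|t-t'|)$ plus at most $n=\sum_ln_l$ terms of the form $Tu$. In each term, $u$ is a component of some $u_l$ with $l\neq j$, evaluated only on $C_l$. The weights depend continuously on $(t,t')$, so they range over a compact subset of $L^1$.

*Absorption.* For $\eta>0$, let $\Lambda<\infty$ be the least constant such that
$$|u(t)-u(t')|\le\Lambda(|t-t'|+\eta)\qquad(t,t'\in C_j)$$
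for all $j$ and all components $u$ of $u_j$. The function
$$v(z)=\min_{t\in C_j}\big(u(t)+\Lambda|z-t|\big),$$
truncated to $[-M,M]$, is $\Lambda$-Lipschitz and satisfies $|u-v|\le\Lambda\eta$ on $C_j$.

Apply Lemma C.1 with $\varepsilon=1/(2n)$ to these functions $v$ and $(u-v)\mathbf 1_{C_j}$. For $|t-t'|\le\min\{h_0,h_\varepsilon\}$, the integral identity yields
$$|u(t)-u(t')|\le(\Lambda/2+C')(|t-t'|+\eta),$$
with $C'$ independent of $\eta$. After enlarging $C'$, boundedness gives the same inequality for all other pairs. Minimality gives $\Lambda\le2C'$. Letting $\eta\to0$ proves the lemma. ∎

### C.2 Formal derivatives

Fix an ultrafilter $\mathcal U$ on the Borel subsets of $U$ modulo null sets. Identify real Borel functions that agree on a member of $\mathcal U$. The classes form a field $\mathbb K\supset\mathbb R$.

Below, *piecewise* means on each set of some countable Borel partition, up to a null set. Define the following subfields of $\mathbb K$:

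- $\mathbb D$ consists of the classes of piecewise Lipschitz functions.
- $\mathbb K_j$ consists of the classes that are piecewise of the form $u\circ t_j$ with $u$ Borel.
- $\mathbb D_j\subset\mathbb K_j\cap\mathbb D$ is defined likewise, with $u$ Lipschitz.

Differentiation almost everywhere defines derivations $\partial_1,\partial_2:\mathbb D\to\mathbb K$. On $\mathbb D_j$ we have $\partial_a=(\partial_at_j)\delta_j$, where $\delta_j(u\circ t_j)=u'\circ t_j$. Since $\nabla t_j\ne0$, this defines a derivation $\delta_j:\mathbb D_j\to\mathbb K_j$. In characteristic zero it extends to a derivation $\delta_j:\mathbb K_j\to\mathbb K_j$ (Lang, 2002, Chapter VIII). Fix such extensions.

**Lemma C.3 (Consistency).** *Let $\mathbb A$ be the ring generated by $\mathbb D,\mathbb K_1,\ldots,\mathbb K_J$. For $a=1,2$, there is a derivation $\hat\partial_a:\mathbb A\to\mathbb K$ that equals $\partial_a$ on $\mathbb D$ and $(\partial_at_j)\delta_j$ on each $\mathbb K_j$.*

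*Proof.* For tuples $F$ in $\mathbb D$ and $u_j$ in $\mathbb K_j$, and a real polynomial $Q$, put
$$\mathsf dQ=Q_F\cdot\partial_aF+\sum_j(\partial_at_j)\,Q_{u_j}\cdot\delta_ju_j,$$
with the partial derivatives of $Q$ evaluated at $(F,u)$. It suffices to show that $Q(F,u)=0$ implies $\mathsf dQ=0$.

A *system* consists of such tuples and finitely many polynomials vanishing at them. Call it *rigid in $j$* if no nonzero vector $c$ over $\mathbb K_j$ satisfies $Q_{u_j}\cdot c=0$ for all its polynomials $Q$.

*Systems rigid in every index.* Choose representatives, and a set $E\in\mathcal U$ on which the equations hold. For each $j$, take a maximal disjoint family of sets of positive measure on each of which $A_j\,(c\circ t_j)=0$ for some Borel unit-vector function $c$. The family is countable. By rigidity, its union $Z_j$ is not in $\mathcal U$. Thus $E^*=E\setminus\bigcup_jZ_j$ belongs to $\mathcal U$.

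Every subset of $E^*$ of positive measure has a further subset of positive measure lying in one piece of all the partitions involved. Lemma C.2 applies there. Exhausting $E^*$ by the resulting sets shows that the entries of $u_j$ belong to $\mathbb D_j$. Hence $\mathsf dQ=\partial_a(Q(F,u))=0$.

*Making a system rigid.* Fix $l$. Let $Z$ be indeterminates for the tuple $z=(F,(u_j)_{j\ne l})$, and let $Y$ be indeterminates for $u_l$. Write each polynomial of the system as $Q=\sum_\alpha q_\alpha(Y)Z^\alpha$.

Among the finitely many monomials occurring in the system, choose a set $\mathcal B$ such that $(z^\beta)_{\beta\in\mathcal B}$ is a basis of their span over $\mathbb K_l$. For the others,
$$z^\alpha=\sum_{\beta\in\mathcal B}c_{\alpha\beta}z^\beta,\qquad c_{\alpha\beta}\in\mathbb K_l.$$
Form a new system by replacing $u_l$ with $c=(c_{\alpha\beta})$, and the polynomials with
$$P_\alpha=Z^\alpha-\sum_{\beta\in\mathcal B}C_{\alpha\beta}Z^\beta\qquad(\alpha\notin\mathcal B).$$
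The new system is rigid in $l$, by linear independence. There is a polynomial identity
$$Q=\sum_{\alpha\notin\mathcal B}q_\alpha P_\alpha+\sum_{\beta\in\mathcal B}R_\beta Z^\beta,\qquad R_\beta=q_\beta+\sum_{\alpha\notin\mathcal B}q_\alpha C_{\alpha\beta}.$$
Evaluation and linear independence give $R_\beta(u_l,c)=0$. Since $\delta_l$ is a derivation of $\mathbb K_l$, we also have $\mathsf dR_\beta=0$. The Leibniz rule now gives
$$\mathsf dQ=\sum_{\alpha\notin\mathcal B} q_\alpha(u_l)\,\mathsf dP_\alpha,\qquad Q_{u_j}=\sum_{\alpha\notin\mathcal B} q_\alpha(u_l)\,(P_\alpha)_{u_j}\quad(j\ne l).$$
The first identity reduces the claim to the new system. The second shows that rigidity in any other index is preserved. Performing the replacement for $l=1,\ldots,J$ leads to the case already proved. ∎

### C.3 Proof of Theorem 3

Number the neurons so that $y_i=\sigma_i(z_i)$, where $z_i$ is affine in $x,y_1,\ldots,y_{i-1}$. The output $f$ is affine in $x,y_1,\ldots,y_N$. Allowing all such connections gives $(N^2+5N)/2+2$ weights, not counting biases.

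*Every $z_i$ is regular.* Suppose that $z$ and $\sigma$ are regular, and let $x$ be a point where $z$ is strictly differentiable. If $\nabla z(x)=0$, then $\sigma\circ z$ is strictly differentiable at $x$, because $\sigma$ is locally Lipschitz. At almost every point with $\nabla z(x)\ne0$, the value $z(x)$ avoids the exceptional null set of $\sigma$. So $\sigma\circ z$ is regular, and the claim follows by induction.

*Localization.* Fix a nonempty open set $\Omega'\subset\Omega$. Among its points at which all $z_i$ are strictly differentiable, choose $x_0$ to maximize the number of nonzero quantities in the list
$$\nabla z_i,\qquad\det(\nabla z_i,\nabla z_k).$$
By strict differentiability, those that are nonzero at $x_0$ remain nonzero almost everywhere nearby. By maximality, the others vanish almost everywhere nearby.

Thus each $z_i$ with $\nabla z_i(x_0)=0$ is constant near $x_0$. Group the remaining $z_i$ by parallel gradients, and choose representatives $t_1,\ldots,t_J$.

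By strict differentiability, $t_j$ and a complementary linear function $\zeta$ are bi-Lipschitz coordinates near $x_0$. In these coordinates, each $z_i$ in the group of $t_j$ has $\partial_\zeta z_i=0$ almost everywhere. It is therefore a Lipschitz function of $t_j$ near $x_0$.

Apply Section C.2 on a small neighborhood $U$ of $x_0$. For $i$ in group $j$, we have $z_i,y_i\in\mathbb D_j$ and $\delta_jz_i\ne0$.

*Counting.* Put $y_{i,0}=y_i$ and $y_{i,k+1}=\delta_jy_{i,k}/\delta_jz_i\in\mathbb K_j$. For constant $z_i$, put $y_{i,k}=0$ for $k\ge1$ instead. In both cases, Lemma C.3 gives the chain rule
$$\hat\partial_ay_{i,k}=y_{i,k+1}\,\partial_az_i.$$
Each $\partial_az_i$ is an integer polynomial in the weights and the $y_{l,1}$ with $l<i$.

The derivatives of $f$ of order less than $3N$ belong to $\mathbb D$, where $\hat\partial_a$ is the true derivative. By induction on $|\alpha|$, each $\partial^\alpha f$ with $1\le|\alpha|\le3N$ is therefore given in $\mathbb K$ by a universal integer polynomial in the weights and the $y_{i,k}$ with $1\le k\le3N$.

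There are $(9N^2+9N)/2$ such polynomials in $(7N^2+5N)/2+2$ variables. The first number is larger, so the polynomials satisfy a nonzero integer relation $\mathcal R_N$ depending only on $N$.

Hence $\mathcal R_N((\partial^\alpha f)_\alpha)$ vanishes on a member of $\mathcal U$, and so at some point of $\Omega'$. Since $\Omega'$ was arbitrary, continuity gives the equation throughout $\Omega$.

*The example.* Square roots of distinct primes are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, the derivatives of $f_*$ at the origin are algebraically independent over $\mathbb Q$. For every $N$, the entire function $\mathcal R_N((\partial^\alpha f_*)_\alpha)$ is therefore nonzero at the origin, and it cannot vanish on a nonempty open set. ∎

## Appendix D. Proofs of the Remaining Statements

*Proof of Theorem 1.* Replace $r$ by $\min\{r,\frac12\}$ and apply Proposition 1. The arguments of $g$ lie in a bounded interval depending only on $d$. The inner functions are sums of the $6d$ coordinate functions of the curves in Appendix A.

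Take $\gamma=(1+\nu)/2$. Apply Theorem 2 to $g$ and to these coordinate functions, after rescaling the interval, subtracting an affine function and normalizing. Identity activations carry the affine terms forward.

The inner functions use $O_\gamma(1)$ layers of width $O_\gamma(d)$. The $12^d$ copies of $g$ use $O_\gamma(\log(2d/r))$ layers of width $O_\gamma(12^d)$. All weights, biases, intermediate values and quantities $N_\gamma(\sigma')$ are bounded independently of $f$.

Finally, write each activation as
$$\sigma=\sigma(0)+\sigma_+-\sigma_-,\qquad\sigma_\pm(t)=t+\int_0^t\max\{\pm\sigma',0\}.$$
The maps $\sigma_\pm$ are increasing homeomorphisms fixing zero. Taking a positive part does not increase $N_\gamma$, so (1) bounds their $W^{s,p}$ norms. This step doubles the width and proves the inclusion.

Conversely, $W^{s,p}$ activations are locally Hölder, and so is every finite network built from them. ∎

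*Proof of Proposition 2.* Let $\mathcal C_k$ be the uniform closure of the networks of depth $L$ whose width, weights, biases and activation norms in $C^{0,\nu}(\mathbb R)$ are at most $k$. Every $W^{s,p}$ network of depth at most $L$ lies in some $\mathcal C_k$, after padding with identity layers and making its activations constant outside the intervals actually used.

Changing the activations by $\eta\le1$, and the weights and biases by $\eta^{1/\nu}$, changes the output by at most $C\eta^{\nu^{L-1}}$. A ball of $C^{0,r}([0,1]^d)$ has logarithmic covering number of exact order $\eta^{-d/r}$ in the uniform norm (Kolmogorov and Tikhomirov, 1959). Applying this in dimension one shows that $\mathcal C_k$ has logarithmic covering number $O(\epsilon^{-\nu^{-L}})$ at scale $\epsilon$.

If the $\mathcal C_k$ cover the Banach space $C^{0,r}([0,1]^d)$, Baire's theorem shows that one of them contains a ball. Comparing covering numbers gives $d/r\le\nu^{-L}$. ∎

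*Proof of Corollary 1.* Theorem 1 covers $s<1+1/p$. For $s\ge1+1/p$, every network is Hölder with every exponent below one, so $\sqrt{x_1}$ is not represented. If $s>1+1/p$ or $(s,p)=(2,1)$, the activations are $C^1$. Fixing $x_3,\ldots,x_d$ and applying Theorem 3 shows that $f_*(x_1,x_2)$ is not represented. ∎

*Proof of Corollary 2.* The space $H^\tau(\mathbb R^d)$ embeds in $C^{0,r}$ for $0<r<\min\{1,\tau-d/2\}$. Apply Theorem 1 with $(s,p)=(1,2)$ to each normalized coordinate of $\mathbf M^{-1/2}f$. Absorbing the normalization and $\mathbf M^{1/2}$ into the last matrix proves part 1.

For part 2, take the class given by Theorem 1 with $r=1$, and the sample $\{1/k,\ldots,1\}^d$. Any assignment of values $\pm1/(2k)$ to these points extends to a function of $C^{0,1}$ norm at most one. The class contains all these extensions, so its Rademacher complexity is at least $1/(2k)=\frac12n^{-1/d}$. ∎
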